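# The Distribution of the Number of Active Donors in the Synthetic Control Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of active donors, less one, is an unbiased estimate of the degrees of freedom of the synthetic control method (SCM). We ask what its distribution is. With Gaussian errors and an arbitrary donor pool, its total variation distance to a Poisson law is at most twenty times the ratio of the standardized risk to the degrees of freedom. This bound is sharp up to the constant, and it tends to zero in factor models with many noisy donors. For penalized SCM we give an analogous Poisson bound, and we show that the count is instead nearly binomial when the in-sample fit is tight. Both laws follow from a version of Stein's lemma that applies to arbitrary functions of the count.

**Keywords:** Synthetic Controls, Degrees of Freedom, Sparsity, Poisson Approximation, Stein's Method.

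## 1 Introduction

A synthetic control is reported together with a table of donor weights, most of which are zero. Pouliot, Xie and Liu (2022) gave the number $|\mathcal A|$ of nonzero weights a statistical meaning. The count $K=|\mathcal A|-1$ is unbiased for the degrees of freedom $\mathrm{df}$ of SCM. For the penalized estimator of Abadie and L'Hour (2021), the unbiased estimate is $(1+\lambda)K$.

That result determines the mean of $K$. This paper asks *what is its distribution?* One might expect no general answer. Donors compete for a unit total weight, they may be arbitrarily correlated, and there may be far more of them than time periods.

We find that one ratio controls the distance to a universal law. Let $\mathcal R$ be the risk of the SCM fit and $\sigma^2$ the error variance. For every donor pool and every mean of the treated unit,

$$d_{\mathrm{TV}}\big(K,\ \mathrm{Poisson}(\mathrm{df})\big)\ \le\ \frac{20\,\mathcal R/\sigma^2}{\max\{1,\mathrm{df}\}}. \tag{1}$$

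For correctly specified ordinary least squares, $\mathcal R/\sigma^2$ equals $\mathrm{df}$. We show that for SCM with many noisy donors it is of smaller order than $\mathrm{df}$. The count is then asymptotically Poisson, and the degrees of freedom estimate has standard error $\sqrt K$.

Our second finding concerns the penalty. If the penalized fit tracks the $n$ pre-treatment outcomes closely, then $K$ is nearly $\mathrm{Binomial}(n,1/(1+\lambda))$, whatever the arrangement of the donors. In that regime the penalty removes donors without removing degrees of freedom.

#### Degrees of freedom beyond the mean

Formulas for the mean of such counts go back to Meyer and Woodroofe (2000), Zou, Hastie and Tibshirani (2007) and Tibshirani and Taylor (2012). For SCM, Pouliot et al. (2022, Theorem A.1) also show that $K$ settles on a constant when the donor pool is fixed, $n$ grows, and a nondegeneracy condition holds. Other results on SCM sparsity are deterministic. Abadie (2021) and Abadie and L'Hour (2021) bound $|\mathcal A|$ by $n+1$, and Abadie and Shang (2026) characterize the attainable weights.

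The closest work to ours is Bellec and Zhang (2021). Their second order Stein formula bounds the variance of the divergence of any Lipschitz estimator, and one of the two terms in our error bound appears in theirs. A variance bound does not identify a law. For projections onto a cone whose apex is the mean, the law of the count is the sequence of conic intrinsic volumes. Amelunxen, Lotz, McCoy and Tropp (2014) prove that it concentrates, and Goldstein, Nourdin and Peccati (2017) prove a central limit theorem for it. In that setting $\mathcal R/\sigma^2=\mathrm{df}$, so it is disjoint from the regime in which (1) is informative.

#### Poisson and binomial approximation

When the donor hull is a cube, $K$ is a sum of independent indicators, and (1) reduces, up to a constant, to the bound of Barbour and Hall (1984). Our theorem extends that bound to every polytope. Jaramillo and Melbourne (2022) give a Poisson approximation for the normalized intrinsic volumes of a convex body. This is the law of the same count under a non-Gaussian density built from the body, and their proof uses its ultra log-concavity.

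The regions on which the penalized active set is constant form the mixed complex of Edelsbrunner (1999). Binomial coefficients are known to govern the volumes of its cells on average over large regions (Edelsbrunner and Nikitenko, 2021). Our binomial bound is a finite-sample counterpart of that fact.

We use the Stein equations of Chen (1975) and Ehm (1991). The usual difficulty is to verify them without independence. We do so with Piola's identity for cofactor matrices, which produces the required difference operators exactly.

#### Framework and notation

The donor series $X_1,\dots,X_p\in\mathbb R^n$ are the columns of $X$ and are held fixed. As in Pouliot et al. (2022), the treated series is

$$Y=\mu+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n), \tag{2}$$

with $\mu\in\mathbb R^n$ unrestricted. A fit $\hat Y$ has risk $\mathcal R=E\|\hat Y-\mu\|^2$ and degrees of freedom $\mathrm{df}=E[\varepsilon^T\hat Y]/\sigma^2$. We write $d_{\mathrm{TV}}(K,\nu)=\sup_B|\Pr(K\in B)-\nu(B)|$.

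Section 2 defines the estimators. Section 3 states the distributional results, and Section 4 applies them to pools of noisy donors. Section 5 concludes. All proofs are in the Appendix.

## 2 The Synthetic Control Method

For $\lambda\ge0$, let $\hat Y=X\hat\beta$, where $\hat\beta$ solves

$$\min_{\beta\ge0,\ \mathbf 1^T\beta=1}\ \|Y-X\beta\|^2+\lambda\sum_{j=1}^p\beta_j\|Y-X_j\|^2. \tag{3}$$

Classical SCM is the case $\lambda=0$. Throughout, $t=1/(1+\lambda)$.

Let $\mathcal A=\{j:\hat\beta_j>0\}$. Let $P$ be the orthogonal projection onto $\mathrm{span}\{X_i-X_j:i,j\in\mathcal A\}$, and define

$$K=\operatorname{rank}P.$$

When the solution of (3) is unique, $K=|\mathcal A|-1$. Defining $K$ as a rank lets us dispense with uniqueness. By Lemma A.1, for almost every $Y$ all solutions give the same $P$, and the Jacobian of the fit is $(1+\lambda)P$. Hence

$$\theta:=E[K]=\frac{\mathrm{df}}{1+\lambda},$$

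which is the formula of Pouliot et al. (2022). Their Proposition 3.2 writes $\min\{|\mathcal A|,n\}-1$, which is one less than $K$ when $|\mathcal A|=n+1$. Their information criterion uses $|\mathcal A|-1$, as we do.

## 3 The Law of the Degrees of Freedom Estimate

### 3.1 Stein's Lemma for Functions of the Count

Stein's lemma cannot be applied to $F(K)h(Y)$, because $K$ jumps when a donor enters or leaves. The remedy is to evaluate $F$ at $K-1$ in the directions spanned by the active donors, and at $K$ in all other directions. For $F:\mathbb Z\to\mathbb R$, define

$$M_F=F(K)\,(I-P)+F(K-1)\,P.$$

**Proposition 3.1 (Stein's Lemma for the Count).** *Suppose (2) holds and $\lambda\ge0$. Let $h:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz, with $h$ and its Jacobian $\nabla h$ of polynomial growth. Then, for every $F$,*

$$E\big[\varepsilon^TM_F\,h(Y)\big]=\sigma^2E\big[\mathrm{Tr}(M_F\nabla h(Y))\big]. \tag{4}$$

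Taking $h=\hat Y$, and $F$ the indicator of $\{k\}$, gives

$$\sigma^2(1+\lambda)(k+1)\Pr(K=k+1)=E\big[\varepsilon^T(I-P)\hat Y;\,K=k\big]+E\big[\varepsilon^TP\hat Y;\,K=k+1\big].$$

The degrees of freedom formula is the sum of these identities over $k$. Kept separate, they link consecutive values of $K$, which is what is needed to identify its law.

### 3.2 The Poisson Law

Define

$$\Gamma=\frac{t^2\,E\|\hat Y-E\hat Y\|^2+E\|P\varepsilon\|^2}{\sigma^2}.$$

The first term is the rescaled variance of the fit. The second is the amount of noise lying along the selected face.

**Theorem 3.1 (Poisson Approximation).** *Suppose (2) holds. For all $n$, $p$, $X$, $\mu$ and $\lambda\ge0$,*

$$d_{\mathrm{TV}}\big(K,\mathrm{Poisson}(\theta)\big)\le\frac{10\,\Gamma}{\max\{1,\theta\}}.$$

*Conversely, let $0<c\le1$ and take as donors the points of $\mu+\sigma(1+\lambda)c\,\{-1,1\}^n$. Then the distance is at least $\Gamma/(140\max\{1,\theta\})$.*

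For classical SCM, both terms of $\Gamma$ are controlled by the risk.

**Corollary 3.1 (Poisson Approximation for SCM).** *If $\lambda=0$, then (1) holds. The constant $20$ cannot be replaced by one smaller than $1/70$.*

**Remark 3.1.** The corollary covers least squares over any polytope, with $K$ the divergence of the fit. This includes SCM with covariates and a fixed weighting matrix, since the solutions of the inner problem form a polytope that does not depend on $Y$. Under the conditions of Corollary 3.2 of Pouliot et al. (2022), the count is then $|\mathcal A|-n_{\mathrm{cov}}-1$.

**Remark 3.2.** Any exact level $1-\alpha$ confidence interval for a Poisson mean, computed from $K$, covers $\theta$ with probability at least $1-\alpha-10\Gamma/\max\{1,\theta\}$. Multiplying its endpoints by $1+\lambda$ gives an interval for $\mathrm{df}$.

The next result says when (1) is informative, without a model for the donors. Let $w=E\max_j\xi^TX_j$, with $\xi\sim N(0,I_n)$, be the Gaussian width of the pool. One always has $\mathrm{df}\le w/\sigma$, the familiar slow-rate bound.

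**Proposition 3.2 (The Slow-Rate Regime).** *Let $\lambda=0$ and let $\mu$ lie in the convex hull of the donors. Write $\mathrm{df}(\sigma)$ for the degrees of freedom and $D(\sigma)$ for the left side of (1) at noise level $\sigma$. If $\mathrm{df}(\sigma_0)>0$, then*

$$\int_{\sigma_0}^\infty D(\sigma)\,\frac{d\sigma}{\sigma}\le40\log\frac{2w}{\sigma_0\,\mathrm{df}(\sigma_0)},$$

*and $\sigma\,\mathrm{df}(\sigma)\ge\sigma_0\,\mathrm{df}(\sigma_0)/2$ for all $\sigma\ge\sigma_0$.*

Suppose the slow-rate bound is attained up to a constant at $\sigma_0$. Then $\mathrm{df}(\sigma)$ exceeds one on a range of $\log\sigma$ of length about $\log\mathrm{df}(\sigma_0)$. The average distance to the Poisson law over that range is $O(1/\log\mathrm{df}(\sigma_0))$.

### 3.3 The Binomial Law

The Poisson law arises when the fit stays close to $\mu$. A different law arises when it stays close to $Y$.

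**Theorem 3.2 (Binomial Approximation for Penalized SCM).** *Suppose (2) holds and $\lambda>0$. Let $\mathcal E=E\|Y-\hat Y\|^2/\sigma^2$. For all $n$, $p$, $X$ and $\mu$,*

$$d_{\mathrm{TV}}\Big(K,\ \mathrm{Binomial}\big(n,\tfrac1{1+\lambda}\big)\Big)\le4\sqrt{\mathcal E/\lambda},\qquad |\mathrm{df}-n|\le\sqrt{n\mathcal E}.$$

*Moreover, $\mathcal E\le E\min_j\|Y-X_j\|^2/\sigma^2$.*

For example, fix $n$ and draw the donors independently from any law with support $\mathbb R^n$. By dominated convergence, $\mathcal E\to0$ almost surely as $p\to\infty$. The expected count tends to $n/(1+\lambda)$, while the degrees of freedom tend to $n$ for every $\lambda$. A short table of weights is therefore not evidence that the penalty has limited overfitting.

## 4 Many Noisy Donors

Pouliot et al. (2022) use SCM to average over a large number of noisy approximate matches. We show that classical SCM is in the Poisson regime in such a setting. Consider a sequence of problems with $\lambda=0$. Decompose

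$$X_j-\mu=m_j+U_j,\qquad m_j\in V,\quad U_j\perp V,$$

where $V$ is a subspace of fixed dimension $r\ge0$. Let $U=(U_1,\dots,U_p)$.

**Assumption 4.1.** There are a constant $\delta>0$ and sequences $\rho\to\infty$ and $\eta\to0$ such that:

1. For every $u\in V$, at least $\delta p$ donors satisfy $u^Tm_j\ge0$.
2. For every $b$ with at most $2\lceil\rho\rceil$ nonzero entries, $(1-\eta)\sigma\rho\|b\|\le\|Ub\|\le(1+\eta)\sigma\rho\|b\|$.
3. The ratio $\log p/\log\rho$ has a limit in $(1,\infty)$.

The first condition says that the treated unit is not extreme in the factor space. The second says that the idiosyncratic components are nearly orthogonal, with length about $\sigma\rho$.

**Theorem 4.1 (Poisson Limit with Noisy Donors).** *Under (2) and Assumption 4.1,*

$$\mathrm{df}\sim\rho\sqrt{2\log(p/\rho)}\qquad\text{and}\qquad\mathcal R=o(\sigma^2\mathrm{df}).$$

*Consequently $d_{\mathrm{TV}}(K,\mathrm{Poisson}(\mathrm{df}))\to0$ and $(K-\mathrm{df})/\sqrt K\Rightarrow N(0,1)$.*

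**Corollary 4.1 (Factor Model).** *Let $Y=\Psi L_0+\varepsilon$ and $X_j=\Psi L_j+s\,e_j$, with $r$, $s>0$, $\sigma$ and $L_0$ fixed. Suppose the following objects are mutually independent:*

- *the error $\varepsilon\sim N(0,\sigma^2I_n)$;*
- *the factors $\Psi\in\mathbb R^{n\times r}$, with $\Psi^T\Psi/n\to I_r$ in probability;*
- *the loadings $L_j$, i.i.d. from a fixed law whose support has $L_0$ in the interior of its convex hull;*
- *the entries of the $e_j$, i.i.d. from a fixed sub-Gaussian law with mean zero and variance one.*

*Let $p=n^{\gamma+o(1)}$ with $\gamma>1/2$. Conditionally on factors and donors, the conclusions of Theorem 4.1 hold in probability, with $\mathrm{df}\sim(s/\sigma)\sqrt{(2\gamma-1)\,n\log n}$.*

The consistency $K-\mathrm{df}\to0$ that holds for a fixed donor pool thus fails here, although $K/\mathrm{df}\to1$. The penalty term $2\sigma^2K$ of the information criterion fluctuates on the scale $2\sigma^2\sqrt{\mathrm{df}}$. The interval $K\pm1.96\sqrt K$ covers $\mathrm{df}$ with probability tending to 95%, and computing it requires no estimate of $\sigma$, of the factors, or of the donor noise.

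## 5 Conclusion

The number of active donors has a distribution that is largely insensitive to the arrangement of the donors. It is nearly Poisson when the risk of SCM is small relative to its degrees of freedom. It is nearly binomial when penalized SCM almost interpolates.

Two limitations remain. We expect the ratio in Theorem 4.1 to decay only logarithmically, so (1) should not be read as a tight numerical guarantee for small panels. Also, Theorem 3.1 holds for every $\lambda$, but we have shown that its bound vanishes in the factor model only for $\lambda=0$. We leave open the limit law for fixed $\lambda>0$ in that model.

## Appendix A: Lemmas and Proofs

**Notation.** Problem (3) is equivariant under translations and rescalings. We therefore take $\mu=0$ and, except in Section A.4, $\sigma=1$. We write $\Delta F(k)=F(k+1)-F(k)$. The Gaussian Poincaré, logarithmic Sobolev, concentration and Sudakov–Fernique inequalities are used in their standard forms (see Boucheron, Lugosi and Massart, 2013, and Vershynin, 2018).

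**Proof roadmap.** Section A.1 proves the identity (4). Section A.2 applies it twice to obtain the Poisson bound, and Section A.3 applies it once to obtain the binomial bound. Sections A.4 and A.5 bound the ratio of risk to degrees of freedom.

### A.1 The Jacobian and the Stein Identity

**Lemma A.1.** *The fit $\hat Y(y)$ is unique, and $y\mapsto t\hat Y(y)$ is 1-Lipschitz. For any solution and all $i,j\in\mathcal A$,*

$$(y-t\hat Y)^T(X_i-X_j)=\tfrac{1-t}2\big(\|X_i\|^2-\|X_j\|^2\big). \tag{5}$$

*For almost every $y$, every solution satisfies $t\nabla\hat Y=P$. If the solution is unique, then $K=|\mathcal A|-1$.*

*Proof.* Multiplying the objective by $t$ and dropping $\|y\|^2$ gives

$$J(\beta)=t\|X\beta\|^2-2y^TX\beta+(1-t)\sum_j\beta_j\|X_j\|^2.$$

Let $z$ and $z'$ be fits at $y$ and $y'$. Adding the two first-order optimality inequalities gives $t\|z-z'\|^2\le(y-y')^T(z-z')$. This proves uniqueness of the fit and the Lipschitz bound. At a solution, the partial derivatives of $J$ agree across active coordinates, which is (5).

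Fix an index set $A$ with projection $P_A$. Let $C_A$ be the semialgebraic set of $y$ at which some solution has support $A$. On $C_A$, the vector $P_A(y-t\hat Y)$ is constant by (5). The vector $(I-P_A)\hat Y$ is also constant, because $\hat Y$ lies in the affine hull of the donors in $A$. So $t\hat Y-P_Ay$ is constant on $C_A$. The Jacobian of a Lipschitz map vanishes almost everywhere on a level set, and there are finitely many sets $A$. This gives the Jacobian formula.

Finally, suppose the active donors are affinely dependent. Then some $b\ne0$ supported on $\mathcal A$ has $Xb=0$ and $\mathbf 1^Tb=0$. The objective is affine along $b$, and small moves in both directions are feasible. So it is constant along $b$, and the solution is not unique. ∎

**Proof of Proposition 3.1.** Piola's identity states that the rows of the cofactor matrix of the Jacobian of a smooth map $T:\mathbb R^n\to\mathbb R^n$ are divergence free (Evans, 2010, §8.1.4). Hence

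$$\int\mathrm{Tr}\big((\operatorname{cof}\nabla T)^T\nabla\chi\big)\,dy=0$$

for every compactly supported Lipschitz $\chi:\mathbb R^n\to\mathbb R^n$. The same holds for Lipschitz $T$, since the Jacobians of its mollifications are uniformly bounded and converge almost everywhere.

Take $T(y)=y+ut\hat Y(y)$ with $u>0$. By Lemma A.1, $\nabla T=I+uP$. This matrix has determinant $(1+u)^K$, so

$$\operatorname{cof}\nabla T=(1+u)^K(I-P)+(1+u)^{K-1}P.$$

This is $M_F$ for $F(k)=(1+u)^k$. By the Vandermonde determinant, these functions span all functions on $\{-1,\dots,n\}$ as $u$ varies. Therefore $\int\mathrm{Tr}(M_F\nabla\chi)\,dy=0$ for every $F$.

Let $\phi$ be the standard Gaussian density. By polynomial growth, a smooth cutoff extends the last identity to $\chi=\phi h$. Since $\nabla(\phi h)=\phi\,(\nabla h-hy^T)$, we obtain (4). ∎

### A.2 Poisson Approximation

The case $\theta=0$ is trivial, so assume $\theta>0$ and put $a=\min\{1,1/\theta\}$. Let $N\sim\mathrm{Poisson}(\theta)$. For a Lipschitz function $f$ on the nonnegative integers, let $F_f$ solve

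$$\theta F_f(k)-kF_f(k-1)=f(k)-Ef(N),\qquad k\ge0,$$

and set $F_f(-1)=F_f(0)$. We use two published bounds.

- If $f$ is an indicator, then $\sup|\Delta F_f|\le a$ (Barbour, Holst and Janson, 1992, Lemma 1.1.1).
- If $\sup|\Delta f|\le1$, then $\sup|F_f|\le1$ and $\sup|\Delta F_f|\le\min\{1,\,8/(3\sqrt{2e\theta})\}\le1.15\sqrt a$ (Barbour and Xia, 2006, Theorem 1.1).

**Proof of Theorem 3.1.** Define

$$g=t(\hat Y-E\hat Y),\qquad W=\varepsilon^Tg-\theta,\qquad Q=\varepsilon^TPg.$$

Let $v=E\|g\|^2$ and $q=E\|P\varepsilon\|^2$, so that $\Gamma=v+q$ and $\sqrt{vq}\le\Gamma/2$. The map $g$ is bounded and 1-Lipschitz, with $\nabla g=P$. Thus $EW=0$ and $\nabla W=g+P\varepsilon$. By the Poincaré inequality,

$$EW^2\le E\|\nabla W\|^2\le2\Gamma. \tag{6}$$

*Step 1: the Poisson operator.* Apply (4) to $h=Hg$, where $H$ is either $1$ or $W$. We have

$$\mathrm{Tr}(M_F\nabla h)=HKF(K-1)+\nabla H^TM_Fg,$$

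$$\varepsilon^TM_Fg=(W+\theta)F(K)-Q\,\Delta F(K-1).$$

Rearranging,

$$E\big[H\{\theta F(K)-KF(K-1)\}\big]=E[\nabla H^TM_Fg]-E[HWF(K)]+E[HQ\,\Delta F(K-1)]. \tag{7}$$

*Step 2: two applications.* Fix a set $B$, and let $F=F_{\mathbf 1_B}$ and $G=F_F$. The cited bounds give

$$|\Delta F|\le a,\qquad|G|\le a,\qquad|\Delta G|\le1.15\,a^{3/2}.$$

Equation (7) with $H=1$ gives

$$\Pr(K\in B)-\Pr(N\in B)=E[Q\,\Delta F(K-1)]-E[WF(K)].$$

Because $EW=0$, we have $E[WF(K)]=E[W\{\theta G(K)-KG(K-1)\}]$. Applying (7) to $G$ with $H=W$ then yields

$$\begin{aligned}\Pr(K\in B)-\Pr(N\in B)={}&E[Q\,\Delta F(K-1)]-E[\nabla W^TM_Gg]\\&+E[W^2G(K)]-E[WQ\,\Delta G(K-1)].\end{aligned} \tag{8}$$

*Step 3: bounding the terms.* We may assume $a\Gamma\le1$, since otherwise there is nothing to prove. The operator norm of $M_G$ is at most $a$. The first three terms of (8) are therefore bounded in absolute value by $a\sqrt{vq}$, $a(v+\sqrt{vq})$ and $2a\Gamma$. These sum to at most $4a\Gamma$.

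For the last term, let $\zeta=\|g\|-E\|g\|$. It is centered and 1-Lipschitz, so $Ee^{x\zeta}\le e^{x^2/2}$ for all real $x$. Averaging over $x\sim N(0,1/2)$ gives $Ee^{\zeta^2/4}\le\sqrt2$. The variational inequality for entropy and the logarithmic Sobolev inequality give

$$\tfrac14E[W^2\zeta^2]\le\mathrm{Ent}(W^2)+E[W^2]\log\sqrt2\le(2+\log\sqrt2)\,E\|\nabla W\|^2.$$

By (6), $E[W^2\zeta^2]\le19\Gamma$. Since $|Q|\le\|P\varepsilon\|(\sqrt v+|\zeta|)$, the Cauchy–Schwarz inequality gives

$$E|WQ|\le\sqrt q\,\big(\sqrt{2\Gamma v}+\sqrt{19\Gamma}\big)\le\Gamma\big(\sqrt{\Gamma/2}+\sqrt{19}\big).$$

Using $a\le1$ and $a\Gamma\le1$, the last term of (8) is at most $1.15(\sqrt{1/2}+\sqrt{19})\,a\Gamma<6a\Gamma$ in absolute value. This proves the upper bound.

*Step 4: sharpness.* For the stated donors, $\sum_j\beta_j\|X_j\|^2$ does not depend on $\beta$. So $g=t\hat Y$ is the projection of $\varepsilon$ onto $[-c,c]^n$. It follows that $K$ is binomial with success probability $\pi=\Pr(|\varepsilon_1|<c)\ge0.68c$, and that $v,q\le nc^2$. Barbour and Hall (1984) prove that $\mathrm{Binomial}(n,\pi)$ is at distance at least $n\pi^2/(32\max\{1,n\pi\})$ from $\mathrm{Poisson}(n\pi)$. Hence

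$$d_{\mathrm{TV}}\big(K,\mathrm{Poisson}(\theta)\big)\ge\frac{a\,nc^2}{70}\ge\frac{a\Gamma}{140}. \tag{9}$$

∎

**Proof of Corollary 3.1.** With $t=1$, equation (5) gives $P\varepsilon=P(\hat Y-\mu)$. Thus $q\le\mathcal R$. Also $v\le\mathcal R$, so $\Gamma\le2\mathcal R$. In Step 4 we have $\mathcal R\le nc^2$, so (9) gives the lower bound. ∎

### A.3 Binomial Approximation

**Proof of Theorem 3.2.** Apply (4) to $h=t(Y-\hat Y)$, whose Jacobian is $t(I-P)-(1-t)P$. By Cauchy–Schwarz,

$$\big|E[t(n-K)F(K)-(1-t)KF(K-1)]\big|\le t\sqrt{n\mathcal E}\,\sup|F|. \tag{10}$$

Taking $F\equiv1$ gives the bound on $|\mathrm{df}-n|$.

Let $N\sim\mathrm{Binomial}(n,t)$, with probabilities $\pi_k$ and variance $\tau^2=nt(1-t)$. Given a set $B$, define

$$F(k)=\frac{\mathrm{Cov}(\mathbf 1\{N\in B\},\mathbf 1\{N\le k\})}{t(n-k)\pi_k}\quad\text{for }0\le k<n,$$

and $F(k)=0$ otherwise. The relation $(1-t)k\pi_k=t(n-k+1)\pi_{k-1}$ shows that

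$$t(n-k)F(k)-(1-t)kF(k-1)=\mathbf 1_B(k)-\Pr(N\in B),\qquad0\le k\le n.$$

By telescoping, the same relation gives $t(n-k)\pi_k=\mathrm{Cov}(N,\mathbf 1\{N>k\})$. Dividing both covariances by $\Pr(N\le k)\Pr(N>k)$, we find

$$|F(k)|\le1/c_k,\qquad c_k=E[N\mid N>k]-E[N\mid N\le k]\ge1.$$

Both conditional means are nondecreasing in $k$, and they lie on opposite sides of $nt$. Comparing with $k=\lfloor nt\rfloor$ therefore gives $c_k\ge\frac12E|N-nt|$. If $\tau\ge1$, then $E(N-nt)^4\le3\tau^4+\tau^2\le4\tau^4$, and Hölder's inequality gives $E|N-nt|\ge\tau/2$. So $\sup|F|\le4/\tau$ in all cases. Substituting into (10), and using $t/(1-t)=1/\lambda$, proves the total variation bound.

Finally, convexity gives $\|Y-\hat Y\|^2\le\sum_j\hat\beta_j\|Y-X_j\|^2$. Hence $(1+\lambda)\|Y-\hat Y\|^2$ is at most the optimal value of (3), which is at most $(1+\lambda)\min_j\|Y-X_j\|^2$. ∎

### A.4 The Slow-Rate Regime

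**Proof of Proposition 3.2.** Write $Y=\sigma\xi$ and define

$$\Phi(\sigma)=E\max_{z\in\mathrm{conv}(X)}\Big\{\xi^Tz-\frac{\|z\|^2}{2\sigma}\Big\}.$$

The unique maximizer is $\hat Y$. By the envelope theorem,

$$\Phi=\sigma\,\mathrm{df}-\frac{\mathcal R}{2\sigma},\qquad\Phi'=\frac{\mathcal R}{2\sigma^2}\ge0.$$

Since $\mu=0$ lies in the hull, $(Y-\hat Y)^T\hat Y\ge0$, and so $\mathcal R\le\sigma^2\mathrm{df}$. Therefore

$$\tfrac12\sigma\,\mathrm{df}\le\Phi\le\sigma\,\mathrm{df}\le w.$$

With the monotonicity of $\Phi$, this proves the second claim. Corollary 3.1 gives $D(\sigma)\le40\,\Phi'/\mathrm{df}\le40\,\sigma\Phi'/\Phi$. Integrating against $d\sigma/\sigma$ gives at most $40\log(w/\Phi(\sigma_0))$, which proves the first claim. ∎

### A.5 Many Noisy Donors

**Proof of Theorem 4.1.** Let $\ell=\rho\sqrt{2\log(p/\rho)}$, $k=\lceil\rho\rceil$ and $d=\lceil\delta k/2\rceil$. Note that $\rho=o(\ell)$. Constants $C$ depend only on $r$ and $\delta$. We prove the two inequalities

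$$\mathrm{df}-\mathcal R/2\ge(1-o(1))\,\ell,\qquad\mathrm{df}-\mathcal R/4\le(1+o(1))\,\ell. \tag{11}$$

Subtracting them gives $\mathcal R=o(\ell)$, and then $\mathrm{df}\sim\ell$. The remaining claims follow from Corollary 3.1 and the central limit theorem for Poisson variables.

*Step 1: most sets of $k$ donors can match the factors.* Let $\mathcal T$ be the set of weight vectors in the simplex that have at most $k$ nonzero entries, all at most $1/d$, and that satisfy $\sum_j\beta_jm_j=0$. Call a $k$-set $S$ *balanced* if, for every $u\in V$, at least $d$ of its members have $u^Tm_j\ge0$.

A balanced set supports a member of $\mathcal T$. Otherwise, consider the averages $\sum_{j\in S}\beta_jm_j$ with weights at most $1/d$. They form a compact convex set that misses the origin, so some $u\in V$ has a negative inner product with all of them. Equal weights on $d$ members with $u^Tm_j\ge0$ give a contradiction.

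By Sauer's lemma, there are at most $(p+1)^r$ sets of the form $\{j:u^Tm_j\ge0\}$. Hoeffding's inequality for sampling without replacement then shows that a uniformly random $k$-set is balanced with probability at least $1-(p+1)^re^{-\delta^2k/2}$. This tends to one.

*Step 2: the first inequality in (11).* Let $\xi\sim N(0,I_p)$, let $S$ index its $k$ largest entries, and let $\xi_{(k)}$ be the $k$th largest. The set $S$ is uniform and independent of $\xi_{(k)}$, and $E\xi_{(k)}\sim\sqrt{2\log(p/k)}$. For a fixed $\beta^0\in\mathcal T$,

$$\max_{\beta\in\mathcal T}\xi^T\beta\ge\xi_{(k)}\mathbf 1\{S\text{ balanced}\}-|\xi^T\beta^0|,$$

and $E|\xi^T\beta^0|\le1$. Differences of members of $\mathcal T$ have at most $2k$ nonzero entries. Assumption 4.1(2) and the Sudakov–Fernique inequality thus give

$$E\max_{\mathcal T}\varepsilon^TU\beta\ge(1-\eta)\rho\,E\max_{\mathcal T}\xi^T\beta\ge(1-o(1))\,\ell.$$

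On $\mathcal T$ we have $X\beta=U\beta$ and $\|U\beta\|^2\le(1+\eta)^2\rho^2/d\le C\rho$. The first inequality follows, because $\mathrm{df}-\mathcal R/2$ is the expected maximum of $\varepsilon^TX\beta-\|X\beta\|^2/2$ over the whole simplex.

*Step 3: the second inequality in (11).* For a positive integer $i\le k$, split $\hat\beta=b+b'$ with $b_j=\min\{\hat\beta_j,1/i\}$. Then $b'$ has at most $i$ nonzero entries. The vector $b$ is a convex combination of the vectors $\mathbf 1_S/i$ with $|S|\le i$. Hence

$$\|b\|\le i^{-1/2},\qquad\|Ub\|\le(1+\eta)\rho\,i^{-1/2}.$$

First take $i=k$. Since $\|U\hat\beta\|\le\|\hat Y\|$, we get $(1-\eta)\rho\|b'\|\le\|\hat Y\|+\|Ub\|$. Therefore

$$\rho\|\hat\beta\|\le C\big(\|\hat Y\|+\sqrt\rho\big). \tag{12}$$

Now take $i=\lceil\rho/\log p\rceil$, and write

$$\mathrm{df}=E[\varepsilon^TUb]+E[\varepsilon^TUb']+E\Big[\varepsilon^T\sum_j\hat\beta_jm_j\Big].$$

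There are at most $(ep/i)^i$ sets $S$ with $|S|\le i$. The Gaussian maximal inequality bounds the first term by

$$(1+\eta)\rho\sqrt{2\log(ep/i)}=(1+o(1))\,\ell.$$

For the second term, let $\Pi_S$ project onto the span of $\{U_j:j\in S\}$. The chi-squared maximal inequality gives $E\max_{|S|\le i}\|\Pi_S\varepsilon\|^2\le Ci\log(ep/i)\le C\rho$. Also $\|Ub'\|\le(1+\eta)\rho\|\hat\beta\|$. By (12) and Cauchy–Schwarz, the second term is at most $C\sqrt\rho\,(\sqrt{\mathcal R}+\sqrt\rho)$.

The third term is at most $\sqrt{r\mathcal R}$, since $\sum_j\hat\beta_jm_j$ is the projection of $\hat Y$ onto $V$. The last two terms thus sum to at most $\mathcal R/4+C\rho$, which completes (11). ∎

**Proof of Corollary 4.1.** Take $\mu=\Psi L_0$, $V=\mathrm{col}(\Psi)$ with projection $\Pi$, and $\rho=s\sqrt n/\sigma$. Then $\log p/\log\rho\to2\gamma>1$. We check that the first two conditions of Assumption 4.1 hold with probability tending to one. Sub-Gaussianity and a union bound give

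$$\max_j\|\Pi e_j\|=O_P\big(\sqrt{\log p}\big). \tag{13}$$

Since $\rho\log p=o(n)$, the matrix $n^{-1/2}(e_1,\dots,e_p)$ has restricted isometry constant $o_P(1)$ at order $2\lceil\rho\rceil$ (Foucart and Rauhut, 2013, Theorem 9.2). By (13), uniformly over vectors $b$ of that sparsity,

$$\Big\|\sum_jb_j\Pi e_j\Big\|=O_P\big(\sqrt{\rho\log p}\big)\|b\|=o_P(\sqrt n)\|b\|.$$

As $U_j=s(I-\Pi)e_j$, the second condition follows.

By the assumption on $L_0$ and compactness of the sphere, there are $c,\delta>0$ such that $\Pr\{x^T(L_j-L_0)>c\}\ge2\delta$ for all unit $x\in\mathbb R^r$. By the uniform law of large numbers for halfspaces, with probability tending to one, each such inequality is satisfied by at least $\delta p$ donors. For unit $u\in V$, take $x=\Psi^Tu/\|\Psi^Tu\|$. With probability tending to one, $\|\Psi^Tu\|\ge\sqrt n/2$ for all such $u$. By (13), those donors then satisfy

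$$u^Tm_j\ge c\sqrt n/2-s\max_{j'}\|\Pi e_{j'}\|>0.$$

This is the first condition. ∎
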